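\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scal}[2]{\left\langle {#1},{#2} \right\rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\RPP}{\mathbb{R}_{++}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\diag}{\operatorname{diag}}
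\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\est}{\widehat{p}}

\begin{document}

\title{\bfseries The exact threshold for computing the resolvent of a sum\\
by splitting, with application to weakly convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ and $B$ be maximally $\alpha$- and $\beta$-monotone. The resolvent of $\omega(A+B)$ is single-valued on its domain as soon as $\Id+\omega(A+B)$ is strongly monotone. We prove that, in an infinite-dimensional Hilbert space, some deterministic algorithm computes it for all such pairs from the individual resolvents if and only if $\alpha+\beta\geq-1/\omega$. Necessity holds for arbitrary adaptive algorithms, even for subdifferentials that satisfy the sum rule. Below this threshold, every fixed-parameter splitting method already fails on a linear problem in $\RR^4$ with a strongly monotone sum. We deduce that splitting can minimize all strongly convex sums of an $\alpha$-convex and a $\beta$-convex function only if $\alpha+\beta\geq0$. We also give one planar problem on which the Douglas--Rachford algorithm fails for all admissible parameters.
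\end{abstract}

{\small
\noindent{\bfseries AMS Subject Classifications:}
Primary: 47H05, 49M27; Secondary: 65K05, 68Q17, 90C26.

\noindent{\bfseries Keywords:}
Douglas--Rachford algorithm, impossibility theorem, operator splitting, proximity operator, resisting oracle, resolvent, weak convexity, weak monotonicity.
}

\section{Introduction}

This paper determines when \emph{the resolvent of a sum of two weakly monotone operators can be computed from the resolvents of the summands}. For subdifferentials, this amounts to asking when \emph{a strongly convex sum of two weakly convex functions} can be minimized through their proximity operators.

For maximally monotone $A$ and $B$, splitting methods for $J_{\omega(A+B)}$ were given in \cite{BC08,Com09,AC19}. Dao and Phan \cite{DP20} treated maximally $\alpha$- and $\beta$-monotone operators and obtained strong convergence at every point of the domain of the resolvent, provided that
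\begin{equation}\label{e:DP}
\alpha+\beta>-1/\omega;
\end{equation}
see also \cite{ACT21}. The corresponding condition for finding a zero of $A+B$ is $\alpha+\beta\geq0$ \cite{DP19}, with forerunners in \cite{BS15,GHY17}. These conditions ask for much more than well-posedness, since $A$ and $B$ may attain their moduli at different points and in different directions. Later work has relaxed them by using further information about the summands, such as a Lipschitz gradient \cite{LP16,TP20}, an elicitation level \cite{Roc19}, or semimonotonicity parameters \cite{EPLP25,ELP25,ADT26}. The sharpness examples in \cite{TP20,ELP25} concern the parameter ranges of particular iterations, and the impossibility theorems of Ryu \cite{Ryu20} and of Malitsky and Tam \cite{MT23} concern the memory needed to split monotone operators. To our knowledge, it has not been decided whether some other algorithm could replace \eqref{e:DP} by a hypothesis on the sum alone.

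\emph{Our aim is to show that, apart from the case of equality, no deterministic algorithm can go beyond \eqref{e:DP}.} The algorithm may use arbitrary nonlinear operations, unlimited memory, and adaptive step sizes (Theorem~\ref{t:main}). We then examine what can be gained below the threshold by knowing the monotonicity modulus of the sum or by assuming a constraint qualification. Either one makes the problem solvable for maximal sums. However, the first does not suffice for methods with prescribed coefficients, and both together do not suffice for methods with fixed parameters.

Section~\ref{s:prep} fixes the notation and the model of computation. The threshold theorem and its complements are proved in Section~\ref{s:main}. Section~\ref{s:appl} applies them to weakly convex functions.

\section{Preparation}\label{s:prep}

Let $X$ be a real Hilbert space. Our notation follows \cite{BC17}. In particular, $J_A:=(\Id+A)^{-1}$ and $R_A:=2J_A-\Id$, while $\iota_V$, $N_V$, and $P_V$ are the indicator function, normal cone operator, and projector of a closed subspace $V$. We write $t_+:=\max\{t,0\}$.

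An operator $A\colon X\rightrightarrows X$ is \emph{(maximally) $\alpha$-monotone} if $A-\alpha\Id$ is (maximally) monotone. If $A$ is maximally $\alpha$-monotone, $\gamma>0$, and $1+\gamma\alpha>0$, then $J_{\gamma A}$ is defined everywhere and is $(1+\gamma\alpha)^{-1}$-Lipschitz \cite[Lemma~3.3 and Proposition~3.4]{DP19}. For other step sizes its values may be empty. If $v\in X$ and $1+\gamma\sigma>0$, then \cite[Proposition~2.1]{DP20}
\begin{equation}\label{e:shift}
J_{\gamma(A+\sigma\Id-v)}(w)=J_{\frac{\gamma}{1+\gamma\sigma}A}\Big(\frac{w+\gamma v}{1+\gamma\sigma}\Big).
\end{equation}
A function $f$ is \emph{$\alpha$-convex} if $f-\frac\alpha2\|\cdot\|^2$ is convex. If $f$ is also proper and lower semicontinuous, then its Fr\'echet subdifferential is $\partial f=\partial(f-\frac\alpha2\|\cdot\|^2)+\alpha\Id$. This operator is maximally $\alpha$-monotone, and $J_{\gamma\partial f}=\prox_{\gamma f}$ when $1+\gamma\alpha>0$.

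We shall use Wittmann's theorem on the Halpern iteration \cite{Wit92}: if $T\colon X\to X$ is nonexpansive and $\Fix T\neq\varnothing$, then the sequence
\begin{equation}\label{e:halpern}
x_0:=0,\qquad x_{n+1}:=\tfrac{n+1}{n+2}\,Tx_n
\end{equation}
converges strongly to the fixed point of minimal norm.

\begin{definition}[splitting methods]\label{d:method}
Fix $\alpha,\beta\in\RR$. The input consists of a point $r\in X$ and of operators $A$ and $B$ that are maximally $\alpha$- and $\beta$-monotone. A \emph{query} is an evaluation of $J_{\gamma A}(w)$ with $1+\gamma\alpha>0$, or of $J_{\gamma B}(w)$ with $1+\gamma\beta>0$, where $\gamma\in\RPP$ and $w\in X$.
\begin{enumerate}
\item A \emph{splitting method} makes one query at each step $n\in\NN$ and then reports an \emph{estimate} $\est_n\in X$. The operator queried, the step size, the query point, and the estimate are arbitrary functions of $r$ and of the answers received so far.
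\item The method is \emph{linear} if the operators and step sizes are scheduled in advance, and each query point and estimate is a linear combination of $r$ and earlier answers, with real coefficients prescribed in advance. The coefficients may vary with $n$.
\item The method is \emph{stationary} if it has the form $z_0=0\in X^d$, $z_{n+1}=Tz_n$, $\est_n=Sz_n$, where $(Tz,Sz)$ is obtained from $r$ and the components of $z$ by a fixed finite list of queries and real linear combinations. Here $n$ counts iterations.
\end{enumerate}
Convergence of a method always refers to its estimates.
\end{definition}

Stationary methods are modeled on the resolvent splittings of \cite{Ryu20}, without any restriction on memory or on the number of queries per iteration. They include the Douglas--Rachford and Peaceman--Rachford algorithms, the alternating direction method of multipliers (ADMM), and their relaxed and inertial variants with constant parameters, started at the origin.

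The following change of variables removes the constants from the problem.

\begin{proposition}[normalization]\label{p:normal}
Let $\sigma\in\RR$ and suppose that $\rho:=-(\alpha+\beta+\sigma)>0$. Let
\begin{equation}
A=\rho\bar A+(\alpha+\rho)\Id\quad\text{and}\quad B=\rho\bar B+\beta\Id,
\end{equation}
so that $A+B+\sigma\Id=\rho(\bar A+\bar B)$. Then the following hold:
\begin{enumerate}
\item $A$ and $B$ are maximally $\alpha$- and $\beta$-monotone if and only if $\bar A$ and $\bar B$ are maximally $(-1)$- and $0$-monotone. The correspondence preserves subdifferentials.
\item Every query to $(A,B)$ is a query to $(\bar A,\bar B)$ at a rescaled point. Every query to $(\bar A,\bar B)$ with a sufficiently small step size arises in this way.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): We have $A-\alpha\Id=\rho(\bar A+\Id)$ and $B-\beta\Id=\rho\bar B$.

(ii): By \eqref{e:shift}, the step size $\gamma$ becomes $\gamma\rho/(1+\gamma\alpha+\gamma\rho)\in\left]0,1\right[$ for $\bar A$ and $\gamma\rho/(1+\gamma\beta)>0$ for $\bar B$. Both expressions are continuous in $\gamma$ and tend to $0$ with it.
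\end{proof}

\section{Main results}\label{s:main}

Let $\omega\in\RPP$. If $\alpha+\beta<-1/\omega$, then Proposition~\ref{p:normal} with $\sigma=1/\omega$ gives $J_{\omega(A+B)}(r)=(\bar A+\bar B)^{-1}(r/(\omega\rho))$. After renaming, we are led to the problem
\begin{equation}\label{e:P}
\text{find $p\in X$ such that $r\in Ap+Bp$},\tag{P}
\end{equation}
in which $A$ is always maximally $(-1)$-monotone and $B$ is maximally monotone.

We shall defeat an arbitrary method for \eqref{e:P} by a resisting oracle in the sense of Nemirovsky and Yudin \cite{NY83}, with $A=\partial f$ and $B=N_V$. At any finite time, the answers to the queries to $A$ will lie in a hyperplane that misses $V$, so the values of $f$ on $V$ can still be raised. We repeatedly draw the method toward a distant minimizer, and then place the true minimizer next to its former position, where weak convexity leaves room for it. The first lemma produces the distant minimizer.

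\begin{lemma}[moving a minimizer]\label{l:move}
Let $H$ be a Hilbert space and, for $l=0,\dots,k$, let
\begin{equation}\label{e:Q}
Q_l:=m_l+\tfrac{\mu_l}{2}\|\cdot-p_l\|^2\quad\text{and}\quad G_k:=\max\{Q_0,\dots,Q_k\},
\end{equation}
where $m_l\in\RR$, $p_l\in H$, $\frac12\geq\mu_0\geq\dots\geq\mu_k>0$, and $G_k(p_k)=m_k$. Consider finitely many functions $\psi_i=c_i-\frac12\|\cdot-a_i\|^2$ with $\psi_i\leq G_k$ and $\psi_i(p_k)<m_k$. Let $e$ be a unit vector orthogonal to all $p_l$ and all $a_i$, and let $R,\varepsilon\in\RPP$. Then there is a continuous strongly convex function $F\colon H\to\RR$ such that the following hold:
\begin{enumerate}
\item\label{l:move_min} $F$ is minimized at $p_k+Re$, and $m_k-\varepsilon<\min F\leq m_k$.
\item\label{l:move_eq} $F(x)=G_k(x)$ whenever $\|x-p_k\|^2>2R\scal{e}{x}+\varepsilon$.
\item\label{l:move_ineq} $F\leq G_k$, and $\psi_i\leq F$ for all $i$.
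\end{enumerate}
\end{lemma}
\begin{proof}
Set $q:=p_k+Re$. For a small $\kappa>0$, define
\begin{equation}
D(x):=\frac{R}{2(R+\kappa)}\big(R+\kappa-\|x-q\|\big)_+^2
\quad\text{and}\quad F:=\max_{l\leq k}\,(Q_l-\mu_lD).
\end{equation}
The function $s\mapsto s^2-(R+\kappa-s)_+^2$ is convex and increasing on $[0,+\infty[$, with slope $2(R+\kappa)$ at $0$. Hence $\frac12\|\cdot-q\|^2-D$ is $\frac{\kappa}{R+\kappa}$-convex, and its subdifferential at $q$ is the closed ball of radius $R$ about $0$. Since $Q_l-\frac{\mu_l}2\|\cdot-q\|^2$ is affine, $F$ is strongly convex.

\ref{l:move_min}: As $\nabla Q_k(q)=\mu_kRe$, the point $q$ minimizes $Q_k-\mu_kD$. Moreover, $(Q_l-\mu_lD)(q)=Q_l(p_k)-\frac12\mu_lR\kappa$ is largest for $l=k$. Thus $q$ minimizes $F$, and $\min F=m_k-\frac12\mu_kR\kappa$.

\ref{l:move_eq}: Write $t:=\scal{e}{x}$. Then $D(x)>0$ if and only if
\begin{equation}\label{e:supp}
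\|x-p_k\|^2<2Rt+\kappa(2R+\kappa),
\end{equation}
so it suffices to have $\kappa(2R+\kappa)\leq\varepsilon$.

\ref{l:move_ineq}: Clearly $F\leq G_k$, and we need only check $\psi_i(x)\leq F(x)$ when $D(x)>0$. Since $\|x-q\|\geq R-t$, we have $D(x)\leq\frac12(t+\kappa)^2$. If $t\geq3\kappa$, then $\mu_lD(x)\leq\frac12t^2$ for all $l$, and so
\begin{equation}
F(x)\geq G_k(x)-\tfrac12t^2\geq G_k(x-te)-\tfrac12t^2\geq\psi_i(x-te)-\tfrac12t^2=\psi_i(x).
\end{equation}
If $t<3\kappa$, then $\|x-p_k\|^2<\kappa(8R+\kappa)$ by \eqref{e:supp}. Because $\psi_i(p_k)<m_k$, this implies $\psi_i(x)<\min F$ once $\kappa$ is small enough.
\end{proof}

\begin{proposition}[resisting oracle]\label{p:oracle}
Let $H$ be infinite-dimensional, $X=H\times H$, $V=H\times\{0\}$, and $r\in X$. Suppose that a splitting method converges weakly to the solution of \eqref{e:P} for every pair $(\partial f,N_V)$ in which $f\colon X\to\RR$ is continuous, $(-1)$-convex, and strongly convex on $V$. Let $(R_k)_{k\in\NN}$ be a sequence in $\RPP$. Then there is a proper lower semicontinuous $(-1)$-convex function $f$, whose restriction to $V$ is finite, continuous, and $\frac14$-convex, such that the following hold for the pair $(\partial f,N_V)$:
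\begin{enumerate}
\item\label{p:oracle_sol} Problem \eqref{e:P} has a unique solution $\overline p$.
\item\label{p:oracle_far} Along a subsequence, $\|\est_{n_k}-\overline p\|\geq\frac12R_k-o(1)$.
\item\label{p:oracle_max} If $(R_k)_{k\in\NN}$ is bounded, then $\partial f+N_V=\partial(f+\iota_V)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Adding a linear function to $f$ only translates the query points, so we may assume that $r=0$. Write the points of $X$ as $z=(x,y)$, and call $h$ \emph{admissible} if $h(x,y)+\frac12\|x\|^2$ is proper, lower semicontinuous, and convex. Admissible functions are $(-1)$-convex, and a proper supremum of them is admissible. For such $h$ and $z'=(x',y')\in\dom h$,
\begin{equation}\label{e:subgrad}
u\in\partial h(z')\iff\forall z\in X,\quad h(z)\geq h(z')+\scal{u}{z-z'}-\tfrac12\|x-x'\|^2.
\end{equation}

We run the method in stages $k=0,1,\dots$ and answer all queries to $B$ by $P_V$. If step $i$ is a query to $A$, we \emph{record} our answer $z_i=(x_i,y_i)$, together with a function $\pi_i$ that has the form of the right-hand side of \eqref{e:subgrad} with $z'=z_i$. We also maintain a convex quadratic function $\Theta$ on $X$, depending only on $y$, and a vector $b\in H$. Both are initially zero, and at all times
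\begin{equation}\label{e:b}
\scal{b}{y_i}=1\quad\text{for all recorded $i$}.
\end{equation}
Set $\mu_k:=\frac14(1+2^{-k})$, $\delta_k:=4^{-k}$, $p_0:=0$, and $m_0:=0$. With the notation \eqref{e:Q}, we shall have at the beginning of stage $k$ that $G_k(p_k)=m_k$ and, for all recorded $i$,
\begin{equation}\label{e:inv}
\pi_i(\cdot,0)\leq G_k,\qquad \pi_i(p_k,0)<m_k,\qquad m_k-\tfrac12\|x_i-p_k\|^2\leq\pi_i(z_i).
\end{equation}

\emph{Step 1: The function used in stage $k$.} Apply Lemma~\ref{l:move} with $\psi_i=\pi_i(\cdot,0)$, $R=R_k$, $\varepsilon=\frac14\delta_k^2$, and a unit vector $e=e_k$ that is also orthogonal to $e_0,\dots,e_{k-1}$. Call the resulting function $F_k$. By \eqref{e:b}, a suitable negative multiple $v_k$ of $b$ satisfies
\begin{equation}\label{e:v}
F_k(x_i)+\scal{v_k}{y_i}\leq\pi_i(z_i)\quad\text{for all recorded $i$}.
\end{equation}
For $l\leq k$, let $C_{l,k}$ be the supremum of the continuous affine functions that minorize each of $F_l,\dots,F_k$. Let $h_k$ be the maximum of the finitely many functions
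\begin{equation}\label{e:hk}
\pi_i(z)\ \ (\text{$i$ recorded}),\qquad C_{l,k}(x)+\scal{v_l}{y}\ \ (l\leq k),\qquad \min F_k-\tfrac12\|x-p_k\|^2.
\end{equation}
Then $h_k$ is admissible and real-valued, hence continuous. It depends on $y$ only through finitely many inner products. Since $C_{k,k}=F_k$, Lemma~\ref{l:move}\ref{l:move_ineq} gives $h_k(\cdot,0)=F_k$. We claim that, throughout stage $k$,
\begin{equation}\label{e:touch}
\pi_i\leq h_k\quad\text{and}\quad\pi_i(z_i)=h_k(z_i)\quad\text{for all recorded $i$}.
\end{equation}
For indices recorded during stage $k$, this will hold by the definition in Step~2. For an earlier index $i$, we must check that no function in \eqref{e:hk} exceeds $\pi_i$ at $z_i$. By \eqref{e:touch} for stage $k-1$, we have $\pi_i(z_i)=h_{k-1}(z_i)$, and all $\pi_j$ in \eqref{e:hk} minorize $h_{k-1}$. So do the functions with $l<k$, because $C_{l,k}\leq C_{l,k-1}$. The remaining two functions are covered by \eqref{e:v} and by the last inequality in \eqref{e:inv}.

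\emph{Step 2: Answering a query.} Suppose that step $n$ of the method falls in stage $k$ and asks for $J_{\gamma_nA}(w_n)$. Choose a unit vector $c\in H$ orthogonal to $b$ and to all recorded $y_i$, such that $(0,c)\perp w_n$ and $h_k+\Theta$ is constant along every line with direction $(0,c)$. Finitely many orthogonality conditions ensure this. Add to $\Theta$ the term
\begin{equation}\label{e:term}
\tfrac{\eta}{2}\big(1-\scal{b+c}{y}\big)^2,\quad\text{where }\eta:=2^{-n}\|b+c\|^{-2},
\end{equation}
and, with the updated $\Theta$, answer $z_n:=\prox_{\gamma_n(h_k+\Theta)}(w_n)$. Optimality in the direction $(0,c)$ reads
\begin{equation}
\scal{c}{y_n}=\gamma_n\eta\big(1-\scal{b+c}{y_n}\big).
\end{equation}
Therefore \eqref{e:b} is preserved on replacing $b$ by $b+(1+\frac{1}{\gamma_n\eta})c$. The vector $u_n:=(w_n-z_n)/\gamma_n-\nabla\Theta(z_n)$ lies in $\partial h_k(z_n)$, and we record
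\begin{equation}
\pi_n(z):=h_k(z_n)+\scal{u_n}{z-z_n}-\tfrac12\|x-x_n\|^2.
\end{equation}
It satisfies \eqref{e:touch} by \eqref{e:subgrad}.

Let $\Theta_\infty$ be the sum of all terms \eqref{e:term} that are ever added. Since $\|b+c\|\geq1$, this series and the series of gradients converge uniformly on bounded sets, so $\Theta_\infty$ is a continuous convex quadratic function of $y$. By \eqref{e:b}, each term has zero gradient at all earlier answers. In view of \eqref{e:subgrad}, we obtain the following principle.
\begin{quote}
$(*)$ If $h$ is admissible, and $\pi_i\leq h$ and $\pi_i(z_i)=h(z_i)$ for every index $i$ that is ever recorded, then our run is the run of the method on $(\partial(h+\Theta_\infty),N_V)$.
\end{quote}

\emph{Step 3: Ending a stage.} Stage $k$ ends at the first of its steps, say $n_k$, at which
\begin{equation}\label{e:end}
\|\est_{n_k}-(p_k,0)\|\geq\tfrac12R_k.
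\end{equation}
This must happen. Otherwise, by \eqref{e:touch} and $(*)$, the method would be running on the continuous function $h_k+\Theta_\infty$, which on $V$ equals $F_k$ up to a constant. Its estimates would then converge weakly to $(p_k+R_ke_k,0)$ while staying within distance $\frac12R_k$ of $(p_k,0)$, which is impossible.

Now choose a unit vector $d\in H$ orthogonal to $p_0,\dots,p_k$ and to all recorded $x_i$, and set
\begin{equation}
p_{k+1}:=p_k+\delta_kd\quad\text{and}\quad m_{k+1}:=\min F_k+\tfrac12\delta_k^2.
\end{equation}
Then $\frac14\delta_k^2<m_{k+1}-m_k\leq\frac12\delta_k^2$. For $l\leq k$ we have $Q_l(p_{k+1})\leq Q_l(p_k)+\frac14\delta_k^2$, whence
\begin{equation}\label{e:strict}
Q_l(p_{k+1})-m_{k+1}<Q_l(p_k)-m_k\leq0.
\end{equation}
Thus $G_k(p_{k+1})<m_{k+1}=G_{k+1}(p_{k+1})$. As $\pi_i(\cdot,0)\leq F_k\leq G_k$, the first two conditions in \eqref{e:inv} hold for $k+1$. So does the third, because
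\begin{equation}
m_{k+1}-\tfrac12\|x_i-p_{k+1}\|^2=\min F_k-\tfrac12\|x_i-p_k\|^2\leq h_k(z_i)=\pi_i(z_i).
\end{equation}

\emph{Step 4: The limit on $V$.} Let $p:=\lim p_k$, $m:=\lim m_k=\lim\min F_k$, and $G:=\sup_lQ_l$. The function $G$ is finite, continuous, and $\frac14$-convex, and $G\geq m$. By \eqref{e:strict}, $Q_l(p)<m$ for every $l$. Hence $G(p)=m$, and any finitely many of the $Q_l$ stay below $m$ near $p$. Since also $Q_l(x)\leq m+\|p-p_l\|\,\|x-p\|+\|x-p\|^2$ and $p_l\to p$, we get $G(x)=m+o(\|x-p\|)$ as $x\to p$. Therefore
\begin{equation}\label{e:dGp}
\partial G(p)=\{0\}.
\end{equation}
Next, with $s:=\|x-p_k\|$, we have
\begin{equation}
Q_{k+1}(x)-Q_k(x)\leq\tfrac12\delta_k^2+\tfrac{\mu_{k+1}}2(s+\delta_k)^2-\tfrac{\mu_k}{2}s^2\leq16^{-k}+4^{-k}s-2^{-k-4}s^2.
\end{equation}
So each point other than $p$ has a neighborhood on which $G_k=G$ for all large $k$. Set
\begin{equation}
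\Omega:=\{x\in H\smallsetminus\{p\} : R_k\scal{e_k}{x}\to0\}.
\end{equation}
Since the $e_k$ are orthonormal, $\Omega$ is dense, and $\Omega=H\smallsetminus\{p\}$ if $(R_k)_{k\in\NN}$ is bounded. By Lemma~\ref{l:move}\ref{l:move_eq}, for every $x\in\Omega$ there is $l\in\NN$ such that
\begin{equation}\label{e:frozen}
\text{each $F_k$ with $k\geq l$ coincides with $G$ on some neighborhood of $x$}.
\end{equation}

\emph{Step 5: The function $f$.} Let $C_l$ be the supremum of the continuous affine functions that minorize every $F_k$ with $k\geq l$. Let $h$ be the supremum of the functions
\begin{equation}\label{e:h}
\pi_i(z)\ \ (\text{$i$ ever recorded}),\qquad C_l(x)+\scal{v_l}{y}\ \ (l\in\NN),\qquad m-\tfrac12\|x-p\|^2,
\end{equation}
and set $f:=h+\Theta_\infty$. All functions in \eqref{e:h} are at most $G(x)$ when $y=0$, so $h$ is admissible and $h(\cdot,0)\leq G$. Using $C_l\leq C_{l,k}$ and letting $k\to\infty$ in \eqref{e:hk} and \eqref{e:touch}, we see that none of them exceeds $\pi_i$ at $z_i$. By $(*)$, our run is the run on $(\partial f,N_V)$.

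The last function in \eqref{e:h} shows that $h(p,0)=m$ and $0\in\partial h(p,0)$. Let $x\in\Omega$ and $\xi\in\partial G(x)$. With $l$ as in \eqref{e:frozen}, the affine function $G(x)+\scal{\xi}{\cdot-x}$ minorizes every $F_k$ with $k\geq l$, hence also $C_l$. Consequently,
\begin{equation}\label{e:mult}
h(x,0)=G(x)\quad\text{and}\quad(\xi,v_l)\in\partial h(x,0).
\end{equation}
The function $h(\cdot,0)$ is finite, lower semicontinuous, and $(-1)$-convex, hence continuous. Since $\Omega$ is dense, $h(\cdot,0)=G$. Thus $f(\cdot,0)$ equals $G$ up to a constant, and $\partial f+N_V\subseteq\partial(f+\iota_V)$ is strongly monotone.

As $\nabla\Theta_\infty$ takes its values in $V^\perp$, the point $\overline p:=(p,0)$ solves \eqref{e:P}. This proves \ref{p:oracle_sol}, and \ref{p:oracle_far} follows from \eqref{e:end}. Finally, $\partial(f+\iota_V)(x,0)=\partial G(x)\times H$, so \ref{p:oracle_max} follows from \eqref{e:mult} for $x\neq p$ and from \eqref{e:dGp} for $x=p$.
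\end{proof}

The threshold theorem now follows quickly.

\begin{theorem}[threshold for computing the resolvent of a sum]\label{t:main}
Let $X$ be infinite-dimensional, let $\alpha,\beta\in\RR$, $\omega\in\RPP$, and $r\in X$. Let $\mathcal C$ be the class of pairs $(A,B)$ of maximally $\alpha$- and $\beta$-monotone operators such that $\Id+\omega(A+B)$ is strongly monotone and has $r$ in its range. Then the following are equivalent:
\begin{enumerate}
\item\label{t:a} $\alpha+\beta\geq-1/\omega$.
\item\label{t:b} Some splitting method converges strongly to $J_{\omega(A+B)}(r)$ for every pair in $\mathcal C$.
\item\label{t:c} Some splitting method converges weakly to $J_{\omega(A+B)}(r)$ for every pair in $\mathcal C$.
\item\label{t:d} Some splitting method converges strongly to $J_{\omega(A+B)}(r)$ for every pair in $\mathcal C$ for which $\Id+\omega(A+B)$ is maximally monotone.
\end{enumerate}
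\end{theorem}
\begin{proof}
\ref{t:a}$\Rightarrow$\ref{t:b}: The operators $A':=A+(\beta+\frac1\omega)\Id-\frac1\omega r$ and $B':=B-\beta\Id$ are maximally monotone, and $\zer(A'+B')=J_{\omega(A+B)}(r)$. For small $\gamma>0$, each of $J_{\gamma A'}$ and $J_{\gamma B'}$ costs one query, by \eqref{e:shift}. The operator $T:=R_{\gamma B'}R_{\gamma A'}$ is nonexpansive, and $J_{\gamma A'}(\Fix T)=\zer(A'+B')$ by \cite[Proposition~26.1(iii)]{BC17}. Run \eqref{e:halpern} and report $J_{\gamma A'}x_n$.

It is clear that \ref{t:b} implies \ref{t:c} and \ref{t:d}. Suppose that \ref{t:a} fails, and identify $X$ with $H\times H$. By Proposition~\ref{p:normal}, a method as in \ref{t:c} or \ref{t:d} yields a corresponding method for \eqref{e:P}. The latter satisfies the hypothesis of Proposition~\ref{p:oracle}, because $\partial f+N_V=\partial(f+\iota_V)$ for continuous $f$. The choice $R_k=k+1$ gives a pair in $\mathcal C$ on which the estimates are unbounded, which rules out \ref{t:c}. The choice $R_k=1$ rules out \ref{t:d}.
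\end{proof}

\begin{remark}\label{r:main}
We comment on the scope of Theorem~\ref{t:main}.
\begin{enumerate}
\item What is new is the necessity of $\alpha+\beta\geq-1/\omega$. Sufficiency is due to \cite{DP20} when the inequality is strict, and the proof above combines the same shift with \cite{Wit92}.
\item The counterexamples are subdifferentials. The second operator is always $N_V+\beta\Id$ and may be disclosed to the method in advance.
\item For $m$ operators with moduli $\alpha_1,\dots,\alpha_m$, the threshold is $\sum_i\alpha_i\geq-1/\omega$. For necessity, take $A_i=\alpha_i\Id$ for $i\geq3$ and use Proposition~\ref{p:normal} with $\sigma=1/\omega+\sum_{i\geq3}\alpha_i$. For sufficiency, shift all operators to monotone ones and pass to the product space.
\item The proof uses that $X$ is infinite-dimensional and that the method is deterministic. We make no claim about randomized methods, or about weak convergence in statement \ref{t:d}.
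\end{enumerate}
\end{remark}

Suppose now that the method is told that $A+B$ in \eqref{e:P} is $\mu$-monotone, for a given $\mu\in\RPP$. Before normalization, the case $\mu=1/(\omega\rho)$ is that of a monotone sum. We regard $\CC^2$ as the real Hilbert space $\RR^4$, set $V_0:=\CC\times\{0\}$, and define, for $\re c>-1$ and $\ell\geq0$,
\begin{equation}\label{e:M}
M_{c,\ell}(x_1,x_2):=(cx_1,0)+(\mu+1)(x_1-\ell x_2)(1,-\ell).
\end{equation}
The second term makes this operator strongly monotone on $V_0$, but for large $\ell$ the resolvents hardly register that contribution.

\begin{lemma}\label{l:M}
The operator $M_{c,\ell}$ is $(-1)$-monotone. The operator $M_{c,\ell}+LP_{V_0^\perp}$ is $\mu$-monotone for all sufficiently large $L$, and $M_{c,\ell}+N_{V_0}$ is maximally $\mu$-monotone. Moreover,
\begin{equation}\label{e:Mlim}
\forall\gamma\in\left]0,1\right[,\quad\lim_{\ell\to\infty}J_{\gamma M_{c,\ell}}=\frac{1}{1+\gamma c}P_{V_0}.
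\end{equation}
\end{lemma}
\begin{proof}
The monotonicity claims follow from $\scal{x}{M_{c,\ell}x}=(\re c)|x_1|^2+(\mu+1)|x_1-\ell x_2|^2$ and $\re c+\mu+1>\mu$. Maximality holds because $M_{c,\ell}$ is continuous. If $x=J_{\gamma M_{c,\ell}}w$ and $s:=\gamma(\mu+1)(x_1-\ell x_2)$, then
\begin{equation}
x_1=\frac{w_1-s}{1+\gamma c},\qquad x_2=w_2+\ell s,\qquad
\Big(\ell^2+\frac{1}{\gamma(\mu+1)}+\frac{1}{1+\gamma c}\Big)s=\frac{w_1}{1+\gamma c}-\ell w_2.
\end{equation}
Hence $s\to0$ and $\ell s\to-w_2$ as $\ell\to\infty$.
\end{proof}

The translates of a single pair suffice to defeat all linear methods, however their coefficients are tuned to that pair.

\begin{theorem}[linear methods]\label{t:linear}
For every $\mu\in\RPP$, there are a separable Hilbert space $X$, a closed subspace $V$, and a maximally $(-1)$-monotone linear operator $M$ on $X$ such that the following hold:
\begin{enumerate}
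\item $M+N_V$ is $\mu$-monotone, and $\ran(2\Id+M+N_V)$ is dense.
\item For every linear method, there is $p\in V$ such that the method, applied to $A=M(\cdot-p)$, $B=N_V$, and $r=0$, does not converge weakly to the solution $p$ of \eqref{e:P}.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X$ be the Hilbert direct sum of countably many copies of $\CC^2$, and let $V$ be the sum of the copies of $V_0$. Let $M$ be the block diagonal operator, with its natural domain, that has two kinds of blocks: $M_{c,\ell}$, where $\ell\in\NN$ and $c$ runs through a countable dense subset of $\Pi:=\{c\in\CC:\re c>-1\}$; and $c\Id$, where $c\geq\mu$ is rational. The resolvents of the blocks have norm at most $1/(1-\gamma)$, so $M$ is maximally $(-1)$-monotone.

(i): This follows from Lemma~\ref{l:M}, since the range contains all finitely supported vectors.

(ii): We have $J_{\gamma A}w=p+J_{\gamma M}(w-p)$. Hence $\est_n=E_np$, where $E_n\colon V\to X$ is a bounded block diagonal linear operator. Suppose that $E_np\rightharpoonup p$ for all $p\in V$. By the uniform boundedness principle, $K:=\sup_n\|E_n\|<+\infty$.

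Let $\varphi_n(c)$ be the $n$th estimate of the same method on $\CC$ with $Ax=c(x-1)$, $B=0$, and $r=0$. It is a polynomial in finitely many of the quantities $1/(1+\gamma c)$ with $\gamma\in\left]0,1\right[$, and is thus holomorphic on $\Pi$. By \eqref{e:Mlim}, the block of $E_n$ indexed by $(c,\ell)$ sends $(1,0)$ to a vector that tends to $(\varphi_n(c),0)$ as $\ell\to\infty$. Therefore $|\varphi_n|\leq K$ on $\Pi$. The blocks of the second kind give $\varphi_n(c)\to1$ for all rational $c\geq\mu$. By Vitali's convergence theorem, $\varphi_n\to1$ throughout $\Pi$. But for $c=0$ every query point and every answer is zero, so $\varphi_n(0)=0$ for all $n$, a contradiction.
\end{proof}

For stationary methods, the failure occurs in finite dimension and with everywhere defined operators. We study them through characteristic polynomials, as is done for gradient methods in \cite{ASS16}.

\begin{theorem}[stationary methods]\label{t:stationary}
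Let $\mu\in\RPP$. Suppose that a stationary method solves \eqref{e:P} on $\RR$ with $A=c\Id$, $B=0$, and $r=1$ for infinitely many $c\in\RPP$. Then there is an instance of \eqref{e:P} on $\RR^4$ in which $A$ and $B$ are matrices, $A+B$ is $\mu$-monotone, and
\begin{equation}\label{e:exp}
\limsup_{n\to\infty}\|\est_n\|^{1/n}>1.
\end{equation}
If the method queries $A$ only once per iteration, then $A$ and $B$ can be taken to be symmetric $2\times2$ matrices. In particular, no stationary method solves all linear instances of \eqref{e:P} on $\RR^4$ with a $\mu$-monotone sum.
\end{theorem}
\begin{proof}
Apply the method on $\CC$ to $A=c\Id$, $B=0$, and $r=1$, where $\re c>-1$. It takes the form $z_{n+1}=Uz_n+u$ and $\est_n=Wz_n+w$, where the entries of $U,u,W,w$ are real polynomials in finitely many of the quantities $1/(1+\gamma c)$. For small $\zeta\in\CC$,
\begin{equation}\label{e:Y}
(1-\zeta)\sum_{n\in\NN}\est_n\zeta^n=w+\zeta W(\Id-\zeta U)^{-1}u=:Y(\zeta,c).
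\end{equation}
Write $Y=P/Q$ with coprime $P,Q\in\RR[\zeta,c]$. By B\'ezout's theorem, $P$ and $Q$ have only finitely many common zeros in $\CC^2$.

For infinitely many $c>0$ we have $\est_n\to1/c$, and then the left-hand side of \eqref{e:Y} tends to $1/c$ as $\zeta\uparrow1$. Hence $Q(1,c)=cP(1,c)$ identically in $c$. The polynomial $Q(1,\cdot)$ is not zero, for otherwise $P$ and $Q$ would both vanish on a line. As $Q(1,0)=0$, Hurwitz's theorem provides $\zeta_0\in\left]0,1\right[$, arbitrarily close to $1$, and $c_0\in\CC$ such that
\begin{equation}
|c_0|<1,\qquad Q(\zeta_0,\cdot)\not\equiv0,\qquad Q(\zeta_0,c_0)=0,\qquad P(\zeta_0,c_0)\neq0.
\end{equation}
Thus $Y(\cdot,c_0)$ has a pole at $\zeta_0$.

Now apply the method on $\CC^2$ to $A=M_{c_0,\ell}$, $B=L_\ell P_{V_0^\perp}$, and $r=(1,0)$, where $L_\ell\geq\ell$ is so large that $A+B$ is $\mu$-monotone. Formula \eqref{e:Y} defines a rational function $Y_\ell$ with values in $\CC^2$. As $\ell\to\infty$, the resolvents of $B$ tend to $P_{V_0}$ and those of $A$ obey \eqref{e:Mlim}. So the matrices in \eqref{e:Y} converge, and $Y_\ell\to(Y(\cdot,c_0),0)$ uniformly on every sufficiently small circle about $\zeta_0$. If $Y_\ell$ had no pole inside such a circle for arbitrarily large $\ell$, then by Cauchy's theorem neither would the limit. Hence $Y_\ell$ has a pole in the open unit disk for large $\ell$, which gives \eqref{e:exp}.

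Suppose finally that $A$ is queried once per iteration, with step size $\gamma$. In the scalar problem, $\left(\begin{smallmatrix}U&u\\W&w\end{smallmatrix}\right)$ is then a constant matrix plus $1/(1+\gamma c)$ times a constant matrix of rank at most one. Both determinants in
\begin{equation}
Y=\det\begin{pmatrix}\Id-\zeta U&-\zeta u\\W&w\end{pmatrix}\Big/\det(\Id-\zeta U)
\end{equation}
are therefore affine in $1/(1+\gamma c)$, and $Q$ has degree at most one in $c$. Hence $c_0$ is real, the two matrices are real and symmetric, and the iteration stays in $\RR^2$.
\end{proof}

The next result shows that the three theorems cannot be merged. It combines standard ingredients: an outer proximal point iteration \cite{Roc76}, the inner solver of \cite{DP20}, and, in part \ref{p:pos_mu}, the truncation used to prove that uniform limits of Baire class one functions are of Baire class one.

\begin{proposition}[methods below the threshold]\label{p:pos}
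Consider the instances of \eqref{e:P} that have a solution.
\begin{enumerate}
\item\label{p:pos_cq} There is a linear method that converges strongly to a solution whenever $A+B$ is monotone and $\cone(\dom A-\dom B)$ is a closed subspace.
\item\label{p:pos_mu} For each $\mu\in\RPP$, there is a splitting method that converges strongly to the solution whenever $A+B$ is $\mu$-monotone and $\ran(2\Id+A+B)$ is dense.
\end{enumerate}
Both methods can be run with arbitrarily small step sizes.
\end{proposition}
\begin{proof}
Let $\Phi:=J_{\frac12(A+B-r)}$, whose fixed points are the solutions of \eqref{e:P}. For $s\in\dom\Phi$, the point $\Phi(s)$ is the zero of $A_s+B$, where $A_s:=A+2(\Id-s)-r$ is maximally $1$-monotone. Fix $\gamma\in\RPP$. For any $s\in X$, let $x_0:=0$ and
\begin{equation}
x_{n+1}:=R_{\gamma B}R_{\gamma A_s}x_n,\qquad a_n:=J_{\gamma A_s}x_n,\qquad\Phi_N(s):=\frac1N\sum_{n<N}a_n.
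\end{equation}
Compare two such runs, with possibly different $s$ and $x_0$, and denote differences by $\Delta$. Then
\begin{equation}
\|\Delta x_{n+1}\|^2\leq\|\Delta x_n\|^2-4\gamma\big(\|\Delta a_n\|^2-2\scal{\Delta a_n}{\Delta s}\big).
\end{equation}
Summing and using Jensen's inequality, we find that the mean $\overline a$ of $\Delta a_0,\dots,\Delta a_{N-1}$ satisfies $\|\overline a\|^2\leq\|\Delta x_0\|^2/(4\gamma N)+2\scal{\overline a}{\Delta s}$. Thus $\Phi_N$ is $2$-Lipschitz. If $u\in A_s\Phi(s)\cap(-B\Phi(s))$, comparison with the constant run started at $\Phi(s)+\gamma u$ gives
\begin{equation}\label{e:inner}
\|\Phi_N(s)-\Phi(s)\|\leq\frac{\|\Phi(s)+\gamma u\|}{2\sqrt{\gamma N}}.
\end{equation}

\ref{p:pos_cq}: Let $Z:=\cone(\dom A-\dom B)$. By the sum theorem \cite[Theorem~25.3]{BC17}, $(A+\Id)+B$ is maximally monotone, so $\Phi$ is nonexpansive with full domain. Let $x=\Phi(s)$ and let $u$ be as above. For $a\in\dom A$, $a^*\in Aa$, $b\in\dom B$, and $b^*\in Bb$, monotonicity of $A_s$ and $B$ yields
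\begin{equation}
\scal{u}{a-b}\leq\scal{a^*+2(a-s)-r}{a-x}+\scal{b^*}{b-x}.
\end{equation}
By the uniform boundedness principle, $P_Zu$ stays bounded when $s$ does. Since $\dom A-x$ and $\dom B-x$ lie in $Z$, maximality allows us to replace $u$ by $P_Zu$ in \eqref{e:inner}. Hence $\|\Phi_N-\Phi\|=O(N^{-1/2})$ uniformly on bounded sets.

Let $(s_k)_{k\in\NN}$ be the sequence \eqref{e:halpern} for $T=\Phi$, which converges strongly to a solution, and let $(s_k^n)_{k\in\NN}$ be the one for $T=\Phi_{n^3}$. Choose $K$ such that $\|\Phi_N-\Phi\|\leq KN^{-1/2}$ within distance $1$ of $\{s_k:k\in\NN\}$. For $n\geq K^2$, induction gives $\|s_k^n-s_k\|\leq kKn^{-3/2}$ for all $k\leq n$. The method that computes and reports $s_1^1,s_2^2,\dots$ in turn is as required.

\ref{p:pos_mu}: Here $\Phi$ extends to a contraction of $X$ with constant $\theta:=2/(2+\mu)$. By \eqref{e:inner}, density, and the uniform Lipschitz bound, $\Phi_N\to\Phi$ pointwise on $X$. Set $s_0^n:=0$, and let $s_{k+1}^n-s_k^n$ be the projection of $\Phi_n(s_k^n)-s_k^n$ onto the closed ball of radius $\theta^k\|\Phi_n(0)\|$ about $0$. Since $\|\Phi^{k+1}(0)-\Phi^k(0)\|\leq\theta^k\|\Phi(0)\|$, induction on $k$ shows that $s_k^n\to\Phi^k(0)$ as $n\to\infty$. Moreover, $\|s_n^n-s_k^n\|\leq\theta^k\|\Phi_n(0)\|/(1-\theta)$ for $k\leq n$. Therefore $s_n^n$ converges strongly to the fixed point of $\Phi$.
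\end{proof}

\begin{remark}
Below the threshold, the classes in Definition~\ref{d:method} thus have strictly different power. The method in Proposition~\ref{p:pos}\ref{p:pos_cq} cannot be made stationary (Theorem~\ref{t:stationary}), and its constraint qualification cannot be weakened to maximality of the sum (Theorem~\ref{t:main}). The method in Proposition~\ref{p:pos}\ref{p:pos_mu} cannot be made linear (Theorem~\ref{t:linear}) or independent of $\mu$ (Theorem~\ref{t:main}).
\end{remark}

\section{Applications}\label{s:appl}

We turn to proper lower semicontinuous functions $f$ and $g$ that are $\alpha$- and $\beta$-convex, with $\dom f\cap\dom g\neq\varnothing$. A splitting method for $(\partial f,\partial g)$ accesses them through $\prox_{\gamma f}$ and $\prox_{\gamma g}$. We say that $(f,g)$ \emph{satisfies the sum rule} if $\partial(f+g)=\partial f+\partial g$.

\begin{corollary}[sums of $\alpha$- and $\beta$-convex functions]\label{c:functions}
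Let $\alpha,\beta\in\RR$ and $\omega,\mu\in\RPP$. In \ref{c:prox} and \ref{c:min}, let $X$ be infinite-dimensional and let $r\in X$.
\begin{enumerate}
\item\label{c:prox} Some splitting method converges strongly to $\prox_{\omega(f+g)}(r)$ whenever $(f,g)$ satisfies the sum rule and $f+g+\frac{1}{2\omega}\|\cdot\|^2$ is strongly convex, if and only if $\alpha+\beta\geq-1/\omega$.
\item\label{c:min} Some splitting method converges strongly to the minimizer of $f+g$ whenever $(f,g)$ satisfies the sum rule and $f+g$ is strongly convex, if and only if $\alpha+\beta\geq0$.
\item\label{c:quad} If $\alpha+\beta<0$, then every stationary method that evaluates a proximity operator of $f$ once per iteration fails to minimize $f+g$ for some quadratic functions $f$ and $g$ on $\RR^2$ whose sum is $\mu$-convex.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:prox}: For such pairs, $\prox_{\omega(f+g)}(r)=J_{\omega(\partial f+\partial g)}(r)$, so sufficiency follows from Theorem~\ref{t:main}. Necessity follows from its proof: the continuous test functions of Proposition~\ref{p:oracle}, and the function obtained there for $R_k=1$, all satisfy the sum rule with $\iota_V$.

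\ref{c:min}: Repeat the argument with $1/\omega$ replaced by $0$, taking $\sigma=0$ in Proposition~\ref{p:normal}.

\ref{c:quad}: Use Proposition~\ref{p:normal} with $\sigma=0$ and Theorem~\ref{t:stationary} with $\mu/\rho$ in place of $\mu$. By \eqref{e:shift}, the vector $r$ in \eqref{e:P} can be absorbed into $f$ as a linear term.
\end{proof}

In Corollary~\ref{c:functions}\ref{c:quad}, the functions depend on the parameters of the method. For the usual algorithms, one problem defeats all parameters at once. Let $V:=\RR\times\{0\}\subseteq\RR^2$ and, to minimize $f+\iota_V$, consider the iteration
\begin{equation}\label{e:PD}
a_n:=\prox_{\gamma f}(z_n),\qquad z_{n+1}:=z_n+\lambda_1P_V(a_n-z_n)-\lambda_2P_{V^\perp}a_n.
\end{equation}
For $\lambda_1=\lambda_2=2\kappa$, this is the relaxed Douglas--Rachford algorithm $z_{n+1}=(1-\kappa)z_n+\kappa R_{N_V}R_{\gamma\partial f}z_n$, and for $\lambda_1=\lambda_2=1$ it is also ADMM. In general, it is the extension of progressive decoupling \cite{Roc19} introduced in \cite{ELP25}.

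\begin{proposition}[failure for all parameters]\label{p:plane}
Let $\mu\in\RPP$. For $\varepsilon\in\left]0,1\right]$, define $f\colon\RR^2\to\RR$ by $f(0):=0$ and
\begin{equation}
f(x):=\frac{\mu+1}{2}\big(x_1-\varepsilon\tau(x)^{1/3}x_2\big)^2-\frac14x_1^2+\|x\|^4,
\quad\text{where }\tau(x):=\log\big(3+\|x\|^{-2}\big).
\end{equation}
If $\varepsilon$ is sufficiently small, then the following hold:
\begin{enumerate}
\item\label{p:plane_f} $f$ is coercive, $(-1)$-convex, and differentiable, and $\nabla f$ is locally H\"older continuous with every exponent less than $1$. The function $f+\iota_V$ is $\mu$-convex, with minimizer $0$.
\item\label{p:plane_div} For all $\gamma\in\left]0,1\right[$, all $\lambda_1,\lambda_2\in\RPP$, and almost every $z_0\in\RR^2$, neither of the sequences $(a_n)_{n\in\NN}$ and $(z_n)_{n\in\NN}$ in \eqref{e:PD} converges.
\end{enumerate}
\end{proposition}
\begin{proof}
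\ref{p:plane_f}: Set $\ell:=\varepsilon\tau^{1/3}$ and $w(x):=x_1-\ell(x)x_2$. Below, $K$ denotes constants that depend only on $\mu$. Since $\tau\geq1$ and $\|x\|\,\|\nabla\tau\|+\|x\|^2\|\nabla^2\tau\|$ is bounded, we have for $x\neq0$ that
\begin{equation}
\|\nabla w-(1,-\ell)\|+\|x\|\,\|\nabla^2w\|\leq K\varepsilon\tau^{-2/3}
\quad\text{and}\quad
|w|/\|x\|\leq\|(1,-\ell)\|\leq2\tau^{1/3}.
\end{equation}
With the real symmetric matrices \eqref{e:M}, it follows that
\begin{equation}\label{e:hess}
\nabla^2f(x)=M_{-1/2,\,\ell(x)}+\nabla^2\|x\|^4+E(x),\quad\text{where }\|E(x)\|\leq K\varepsilon\tau(x)^{-1/3}.
\end{equation}
Choose $\varepsilon$ with $K\varepsilon\leq\frac12$. Then $\nabla^2f\succeq-\Id$ off the origin. Near the origin, $\|\nabla f(x)\|=O(\|x\|\tau(x))$ and $\|\nabla^2f(x)\|=O(\tau(x))$. Hence $f$ is continuously differentiable with $\nabla f(0)=0$, and integration along segments gives both the $(-1)$-convexity and the H\"older estimates. The remaining claims follow from $f(x)\geq\|x\|^4-\frac14\|x\|^2$ and $f(x_1,0)=\frac{2\mu+1}{4}x_1^2+x_1^4$.

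\ref{p:plane_div}: Write \eqref{e:PD} as $z_{n+1}=Tz_n$. The map $J:=\prox_{\gamma f}=(\Id+\gamma\nabla f)^{-1}$ is a homeomorphism of $\RR^2$ that fixes $0$, and it is real analytic elsewhere by the inverse function theorem. If $Tz=z$, then $Jz\in V$ and $\nabla f(Jz)\in V^\perp$, so $z=0$. Thus, if either sequence converges, then $z_n\to0$.

As $x\to0$, we have $\ell(x)\to+\infty$, and the last two terms of the sum in \eqref{e:hess} tend to $0$. By \eqref{e:Mlim},
\begin{equation}
J'(z)=\big(\Id+\gamma\nabla^2f(Jz)\big)^{-1}\to\diag\Big(\frac{2}{2-\gamma},0\Big)\quad\text{as }z\to0.
\end{equation}
So $T$ is continuously differentiable on $\RR^2$, with $T'(0)=\diag(1+\frac{\lambda_1\gamma}{2-\gamma},1)$. Choose a closed ball $D$ about $0$ on which $T$ is injective and $\det T'\geq\theta$ for some $\theta>1$. The compact set $W:=\{z: T^nz\in D\text{ for all }n\in\NN\}$ satisfies $T(W)\subseteq W$, and $T$ multiplies its Lebesgue measure by at least $\theta$. Hence $W$ is a null set.

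The function $\det T'$ is real analytic and not identically zero on the connected set $\RR^2\smallsetminus\{0\}$. So $T$ is a local diffeomorphism outside a null set, and preimages of null sets under $T$ are null. Every $z_0$ with $z_n\to0$ lies in the null set $\bigcup_{n\in\NN}T^{-n}(W)$.
\end{proof}

The convergence theorems for the nonconvex Douglas--Rachford algorithm in \cite{LP16,TP20} require one summand to have a Lipschitz gradient. Wang, Yin, and Zeng \cite{WYZ19} showed that ADMM can diverge without this assumption, using a nonsmooth summand that is not weakly convex. Proposition~\ref{p:plane} shows that local H\"older continuity of the gradient is no substitute, even when that summand is weakly convex and the whole problem is strongly convex.

\begin{thebibliography}{99}
\small

\bibitem{ADT26}
J.H.~Alcantara, M.N.~Dao, and A.~Takeda, A splitting framework for composite semimonotone inclusions, arXiv:2608.16609 (2026).

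\bibitem{AC19}
F.J.~Arag\'on Artacho and R.~Campoy, Computing the resolvent of the sum of maximally monotone operators with the averaged alternating modified reflections algorithm, \emph{J. Optim. Theory Appl.} 181 (2019), 709--726.

\bibitem{ACT21}
F.J.~Arag\'on Artacho, R.~Campoy, and M.K.~Tam, Strengthened splitting methods for computing resolvents, \emph{Comput. Optim. Appl.} 80 (2021), 549--585.

\bibitem{ASS16}
Y.~Arjevani, S.~Shalev-Shwartz, and O.~Shamir, On lower and upper bounds in smooth and strongly convex optimization, \emph{J. Mach. Learn. Res.} 17 (2016).

\bibitem{BC08}
H.H.~Bauschke and P.L.~Combettes, A Dykstra-like algorithm for two monotone operators, \emph{Pac. J. Optim.} 4 (2008), 383--391.

\bibitem{BC17}
H.H.~Bauschke and P.L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BS15}
\.I.~Bayram and I.W.~Selesnick, The Douglas--Rachford algorithm for weakly convex penalties, arXiv:1511.03920 (2015).

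\bibitem{Com09}
P.L.~Combettes, Iterative construction of the resolvent of a sum of maximal monotone operators, \emph{J. Convex Anal.} 16 (2009), 727--748.

\bibitem{DP19}
M.N.~Dao and H.M.~Phan, Adaptive Douglas--Rachford splitting algorithm for the sum of two operators, \emph{SIAM J. Optim.} 29 (2019), 2697--2724.

\bibitem{DP20}
M.N.~Dao and H.M.~Phan, Computing the resolvent of the sum of operators with application to best approximation problems, \emph{Optim. Lett.} 14 (2020), 1193--1205; arXiv:1809.03921.

\bibitem{ELP25}
B.~Evens, P.~Latafat, and P.~Patrinos, Spingarn's method and progressive decoupling beyond elicitable monotonicity, arXiv:2504.00836 (2025).

\bibitem{EPLP25}
B.~Evens, P.~Pas, P.~Latafat, and P.~Patrinos, Convergence of the preconditioned proximal point method and Douglas--Rachford splitting in the absence of monotonicity, \emph{Math. Program.} (2025); arXiv:2305.03605.

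\bibitem{GHY17}
K.~Guo, D.~Han, and X.~Yuan, Convergence analysis of Douglas--Rachford splitting method for ``strongly + weakly'' convex programming, \emph{SIAM J. Numer. Anal.} 55 (2017), 1549--1577.

\bibitem{LP16}
G.~Li and T.K.~Pong, Douglas--Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems, \emph{Math. Program.} 159 (2016), 371--401.

\bibitem{MT23}
Y.~Malitsky and M.K.~Tam, Resolvent splitting for sums of monotone operators with minimal lifting, \emph{Math. Program.} 201 (2023), 231--262.

\bibitem{NY83}
A.S.~Nemirovsky and D.B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Roc76}
R.T.~Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{Roc19}
R.T.~Rockafellar, Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity, \emph{Set-Valued Var. Anal.} 27 (2019), 863--893.

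\bibitem{Ryu20}
E.K.~Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, \emph{Math. Program.} 182 (2020), 233--273.

\bibitem{TP20}
A.~Themelis and P.~Patrinos, Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results, \emph{SIAM J. Optim.} 30 (2020), 149--181.

\bibitem{WYZ19}
Y.~Wang, W.~Yin, and J.~Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, \emph{J. Sci. Comput.} 78 (2019), 29--63.

\bibitem{Wit92}
R.~Wittmann, Approximation of fixed points of nonexpansive mappings, \emph{Arch. Math.} 58 (1992), 486--491.

\end{thebibliography}

\end{document}
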